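\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defin}{Definition}[section]

\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\Sm{\mathbb{S}}
\newcommand\mA{\mathcal{A}}
\newcommand\mD{\mathcal{D}}
\newcommand\mE{\mathcal{E}}
\newcommand\mF{\mathcal{F}}
\newcommand\mL{\mathcal{L}}
\newcommand\mO{\mathcal{O}}
\newcommand\mR{\mathcal{R}}
\newcommand\mW{\mathcal{W}}
\newcommand\la{\lambda}
\newcommand\alp{\alpha}
\newcommand\eps{\varepsilon}
\newcommand\del{\delta}
\newcommand\Del{\Delta}
\numberwithin{equation}{section}

\begin{document}

\title{Minimizing the Probability of Drawdown with Fixed-Term Reinsurance: \break Sharp Rates for the Diffusion Strategy}
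\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

Azcue, Liang, Muler, and Young \cite{ALMY} showed that the optimal treaty of the diffusion approximation is $\mO(n^{-1/2})$-optimal for minimizing the probability of drawdown in the scaled Cram\'er-Lundberg model. We determine how far this rate can be improved when treaties are renewed only at multiples of a term $\Del$, while drawdown is still monitored continuously. We keep their light-tailed claims, mean-variance premium principle, and net-profit condition, and we suppose that the diffusion treaty cedes some risk. For each fixed initial state strictly above the drawdown level, the loss from using the diffusion treaty, relative to the best strategy with term $\Del$, has exact order $\min\{n^{-1/2},(n\Del)^{-1}\}$, uniformly for bounded $\Del$. Thus, for annual treaties the rate improves to $1/n$ and no further, and a gain of order $n^{-1/2}$ is possible only with at least on the order of $\sqrt n$ renewal dates per year. We also find the leading constant for a fixed term, for $n^{-1/2}\ll\Del\ll1$, and for $n^{-1}\ll\Del\ll n^{-1/2}$.

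\section{Introduction}

An insurer suffers drawdown when its surplus falls below a fraction $\alp\in[0,1)$ of its running maximum; the case $\alp=0$ is ruin. Most models in which reinsurance is used to avoid this event let the insurer rewrite its treaty at every instant. In practice, a treaty is signed for a term, typically a year, although drawdown can occur on any day. We show that this distinction changes the order of the error made by taking the treaty from the diffusion approximation.

Han et al.\ \cite{HLY} solve the drawdown problem for the diffusion approximation under the mean-variance premium principle. The classical Cram\'er-Lundberg (CL) problem has no known explicit solution, so one compares the two after multiplying the claim rate by $n$ and dividing the claim sizes by $\sqrt n$. Cohen and Young \cite{CY} obtain an $\mO(n^{-1/2})$ error bound for the uncontrolled probability of ruin, and Liang et al.\ \cite{LLY} study the controlled one. Azcue et al.\ \cite{ALMY}, whose work is the closest to ours, treat drawdown. Their main theorem states that the constant treaty $R_D$, which is optimal for the diffusion, is $\mO(n^{-1/2})$-optimal in the scaled CL model. They give no matching lower bound. Abeille et al.\ \cite{ABC} obtain rates and correction terms for diffusive limits of pure-jump control problems with a finite horizon and no boundary.

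Reinsurance that is revised at discrete dates has a literature of its own. Dickson and Waters \cite{DW} let the insurer choose a retention at the start of each year, and they compute optimal strategies by numerical approximation. Sch\"al \cite{Sc} minimizes the probability of ruin in discrete time, and Dudziak and Schmidli \cite{DS} control drawdowns that are observed at inspection times. We know of no earlier result on how the length of the term affects the optimality rate of the diffusion strategy.

In this paper, we work in the model of \cite{ALMY}, with light-tailed claims and the net-profit condition. Let $\Lambda_n(\Del)$ be the probability of drawdown under $R_D$, minus the minimum probability of drawdown over strategies that change the treaty only at times $0,\Del,2\Del,\dots$. Suppose that $R_D$ cedes some risk, and fix an initial state strictly above the drawdown level. We prove that, for large $n$ and uniformly for bounded $\Del$,
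\begin{equation}\label{eq:intro}
\Lambda_n(\Del)\asymp\min\left\{\frac1{\sqrt n},\ \frac1{n\Del}\right\}.
\end{equation}
For a fixed term, the loss is therefore the square of the bound in \cite{ALMY}. Against continuously adjusted strategies, their rate cannot be improved at any such state. The transition occurs at $\Del\asymp n^{-1/2}$, when a single term still contains about $\sqrt n$ claims. We identify the leading constant in three regimes. For $\Del\asymp n^{-1/2}$ and for $\Del=\mO(1/n)$, we determine only the order.

Here is the intuition for \eqref{eq:intro}. The part of a retained claim that lies beyond the drawdown level saves reinsurance premium and does no further harm, so an insurer near that level benefits from a large deficit at drawdown. Changing the treaty by $v$ changes the mean deficit by an amount of order $\|v\|/\sqrt n$. The change costs $\|v\|^2$ per unit of time, and it must be kept for a time of order $\Del$. Maximizing $\|v\|/\sqrt n-\Del\|v\|^2$ over bounded $v$ gives \eqref{eq:intro}.

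Several of our tools are classical. The role of the mean deficit comes from the corrected diffusion approximations of Siegmund \cite{Si} and Asmussen \cite{As}. Lemma \ref{lem:B} uses a Fourier argument in the manner of Stone \cite{St}. The splitting and time reversal in Lemma \ref{lem:skel} are familiar from local estimates for random walks that stay positive; see, for example, Vatutin and Wachtel \cite{VW}. The test function in Section \ref{sec:general} is a shifted version of the supersolution in \cite{ALMY}.

Section \ref{sec:model} describes the model and ends with an outline of the proof. Section \ref{sec:adj} contains estimates for a single treaty. In Section \ref{sec:bounds}, we express the probability of drawdown as a sum over terms and bound the loss from above. In Section \ref{sec:exact}, we compute the limits (Theorem \ref{thm:limits}) and deduce \eqref{eq:intro} (Theorem \ref{thm:main}).

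\section{Scaled Cram\'er-Lundberg model with fixed-term treaties}\label{sec:model}

\subsection{Scaled model and the probability of drawdown}

Write $\eps=n^{-1/2}$. Let $Y>0$ have distribution $F_Y$, and assume that $\E e^{4\gamma Y}<\infty$ for some $\gamma>0$. Claims are generated by a Poisson random measure, relative to a filtration $\{\mF_t\}$, with intensity $n\la\,dt\,F_Y(dy)$. A point $(t,y)$ is a claim of size $\eps y$. The insurer collects premium at rate $c+(\sqrt n-1)\la\E Y$. The reinsurer uses the mean-variance principle with loadings $\eps\theta$ and $\eta$, in which $\theta,\eta\ge0$. As in \cite{ALMY}, assume
\[
c>\la\E Y,\qquad \kappa:=(1+\theta)\la\E Y+\frac\eta2\,\la\E(Y^2)-c>0.
\]

A \emph{treaty} is a Borel function $R$ with $0\le R(y)\le y$. Under it, the insurer retains $\eps R(y)$ of the claim $\eps y$. We also write $R$ for $R(Y)$, and $\|\cdot\|$ for the norm of $L^2(F_Y)$. Define
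\[
\mu(R)=-\kappa+\la\E\Big(\theta R+\eta YR-\frac\eta2R^2\Big),\qquad \sigma^2(R)=\la\E(R^2).
\]
Between claims, the surplus $X$ grows at rate $\mu(R)+\sqrt n\la\E R$; see \cite[Section 2.3]{ALMY}. Its generator is
\[
\mL_n^R\phi(z)=\mu(R)\phi'(z)+n\la\E\big(\phi(z-\eps R)-\phi(z)+\eps R\phi'(z)\big).
\]

\begin{defin}
A treaty is {\rm admissible} if it satisfies the net-profit condition $\mu(R)>0$. Let $\mA$ be the set of admissible treaties. An {\rm admissible strategy} is a predictable $\mA$-valued process $\mR=\{R_t\}$. It is a {\rm $\Del$-strategy} if, for each $k\ge0$, it equals an $\mF_{k\Del}$-measurable treaty $R_{(k)}$ throughout $(k\Del,(k+1)\Del]$. \qed
\end{defin}

Fix $\alp\in[0,1)$. For an initial state in $\mD=\{(x,m):0\le\alp m\le x\le m\}$, let $X_0=x$ and
\[
M_t=m\vee\sup_{s\le t}X_s,\qquad Z_t=X_t-\alp M_t,\qquad \tau=\inf\{t\ge0:Z_t<0\}.
\]
Let $\psi_n$ and $\psi_n^\Del$ be the infima of $\pr(\tau<\infty)$ over admissible strategies and over $\Del$-strategies, respectively. Note that $M$ is continuous and increases only when $Z=(1-\alp)M$.

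\subsection{Diffusion approximation}

The diffusion approximation has drift $\mu(R)$ and variance $\sigma^2(R)$. We use the following facts from \cite[Theorem 2.3 and Proposition 3.2]{ALMY}, which build on \cite{HLY,LLY}. There is a unique $\rho>0$ for which the minimum over treaties of
\[
G(R)=\frac\rho2\,\sigma^2(R)-\mu(R)
\]
equals zero, and the minimizer is
\[
R_D(y)=\frac{\theta+\eta y}{\rho+\eta}\wedge y.
\]
The constant strategy $R_D$ is optimal for the diffusion, with probability of drawdown
\[
\psi_D(x,m)=1-h_D(m)\big(1-e^{-\rho(x-\alp m)}\big),\qquad h_D(m)=\big(1-e^{-\rho(1-\alp)m}\big)^{\frac\alp{1-\alp}}.
\]

Let $\psi_{D,n}$ be the probability of drawdown under $R_D$ in the scaled CL model. We study the \emph{loss}
\[
\Lambda_n(\Del)=\psi_{D,n}(x,m)-\psi_n^\Del(x,m)\ge0.
\]
With $y_0=\theta/\rho$, the treaty $R_D$ cedes some risk if and only if
\begin{equation}\label{eq:cede}
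\pr(Y>y_0)>0.
\end{equation}
This condition holds whenever $Y$ is unbounded or $\theta=0$. We need it only for lower bounds.

Set $\mu_D=\mu(R_D)$, $\sigma_D=\sigma(R_D)$, and $b=\rho\mu_D=\rho^2\sigma_D^2/2$. For a treaty $R$, we always write $v=R-R_D$. Expanding the square gives
\begin{equation}\label{eq:G}
G(R)=\la\E\big((\theta-\rho Y)_+|v|\big)+\frac{\la(\rho+\eta)}2\,\|v\|^2.
\end{equation}
The mean deficit at drawdown, in units of $\eps$, will be described by
\[
d(R)=\frac{\E(R^3)}{3\E(R^2)},\qquad d_D=d(R_D),\qquad d^*=\sup_{R\in\mA}d(R).
\]
The gradient of $d$ at $R_D$ is $f=R_D(R_D-2d_D)/\E(R_D^2)$. For $s\in\mathbb R$, define
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\frac{s^2\,\E\big(f^2(Y);\,Y>y_0\big)+\big(\min\{sf(y_0),0\}\big)^2\,\pr(Y=y_0)}{2\la(\rho+\eta)}.
\end{equation}

Throughout, $K$ denotes a finite positive constant that may change from line to line, and $n$ is large. Constants, the threshold for $n$, and $\mO$-terms never depend on the treaty, the strategy, or $\Del$.

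\begin{lemma}\label{lem:basic}
There exists $c_0>0$ such that $\pr(R>c_0)\ge c_0$ for all $R\in\mA$. The functionals $\mu$, $d$, and each moment $\E(R^j)$ are bounded and Lipschitz on $\mA$, and
\begin{equation}\label{eq:grad}
|d(R)-d_D-\E(fv)|\le K\|v\|^{3/2}.
\end{equation}
If \eqref{eq:cede} holds, then $\Gamma(s)>0$ for $s\ne0$.
\end{lemma}

\begin{proof}
Admissibility gives $\kappa<\la\|\theta+\eta Y\|\,\|R\|$. Because $\E(R^2)\le c_0^2+(\E(Y^4)\pr(R>c_0))^{1/2}$, the first claim holds for small $c_0$. The second follows from $|R^j-\tilde R^j|\le jY^{j-1}|R-\tilde R|$ and the lower bound on $\|R\|$.

The errors in linearizing $\E(R^2)$ and $\E(R^3)$ at $R_D$ are $\|v\|^2$ and $\E(v^2(2R_D+R))$. By H\"older's inequality, the latter is at most $3\E(Y^{3/2}|v|^{3/2})\le K\|v\|^{3/2}$, which proves \eqref{eq:grad}.

Finally, suppose \eqref{eq:cede} holds and $f(Y)=0$ almost surely on $\{Y>y_0\}$. Then $R_D=2d_D$ on that event, so $R_D\le2d_D$ almost surely, by monotonicity. This gives $3d_D=\E(R_D^3)/\E(R_D^2)\le2d_D$, a contradiction.
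\end{proof}

\subsection{Outline of paper}

The proof has three parts.
\begin{enumerate}
\item In Section \ref{sec:adj}, we define the running cost $G_n(R)\ge0$ of a treaty, and we find the best trade-off between $G_n(R)$ and $d(R)$. We also construct a function that measures the error in replacing the deficit by $\eps d(R)$.
\item In Section \ref{sec:bounds}, we show that this error is negligible, because the surplus is rarely very near the drawdown level on a renewal date. Each term then reduces to the static trade-off, and the upper bound follows.
\item In Section \ref{sec:exact}, we find the limiting distribution of the surplus on renewal dates, and we construct strategies that attain the upper bounds.
\end{enumerate}

\section{Adjustment coefficients and the deficit}\label{sec:adj}

\subsection{Maximum adjustment coefficient}

Define
\[
g_R(a)=\frac{\E(e^{aR}-1-aR)}{a^2}=\E\bigg(R^2\int_0^1(1-u)e^{auR}\,du\bigg).
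\]
For $R\in\mA$, this function and each of its derivatives are uniformly bounded on the complex disk $|a|\le\gamma$, and $g_R\ge1/K$ on $[-\gamma,\gamma]$. Under a constant treaty, write $\xi_t=X_t-X_0$. For $|s|\le\gamma/\eps$,
\begin{equation}\label{eq:exp}
\mL_n^Re^{-sz}=s\big(\la sg_R(\eps s)-\mu(R)\big)e^{-sz},\qquad
\ln\E e^{s\xi_t}=t\big(\mu(R)s+\la s^2g_R(-\eps s)\big).
\end{equation}
The adjustment coefficient $\rho_n(R)$ is the positive root of $\la sg_R(\eps s)=\mu(R)$. It exists and is at most $\rho$, because $\la\rho g_R(\eps\rho)\ge\rho\sigma^2(R)/2\ge\mu(R)$. Define
\[
\rho_n=\sup_{R\in\mA}\rho_n(R),\qquad G_n(R)=\la\rho_ng_R(\eps\rho_n)-\mu(R).
\]
The next lemma compares $G_n$ with $G$. The treaty $R_n^*$ in it is the one in \cite[Proposition 3.1]{ALMY}, up to scaling.

\begin{lemma}\label{lem:Gn}
We have $G_n\ge0$ on $\mA$, and $G_n(R_n^*)=0$ for some $R_n^*\in\mA$. Also, $\rho_n=\rho-\eps\rho^2d_D+\mO(\eps^2)$ and $G_n(R_D)\le K\eps^2$. For all $R\in\mA$,
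\begin{gather}
0\le\rho-\rho_n(R)\le K(\eps+\|v\|),\qquad \|v\|^2\le K\big(G_n(R)+\eps^2\big),\label{eq:coer}\\
G_n(R)-G_n(R_D)=G(R)+\eps b\big(d(R)-d_D\big)+\mO\big(\eps\|v\|^2+\eps^2\|v\|\big).\label{eq:Gn}
\end{gather}
\end{lemma}

\begin{proof}
We have $\rho_n(R)=2\mu(R)/\sigma^2(R)+\mO(\eps)$. The ratio is Lipschitz and equals $\rho$ at $R_D$. This proves the first part of \eqref{eq:coer} and shows $|\rho_n-\rho|\le K\eps$.

Because $0\le G_n(R)\le K(\rho_n-\rho_n(R))$, we have $\inf_\mA G_n=0$. Minimizing the strictly convex integrand of $G_n$ over $[0,y]$ for each $y$ gives a treaty $R_n^*$ with $G_n(R_n^*)\le0$. It is nonzero, since $G_n(0)=\kappa$. Hence, it is admissible, and $G_n(R_n^*)=0$.

Taylor's formula gives
\begin{equation}\label{eq:taylor}
G_n(R)=G(R)+\frac{\la(\rho_n-\rho)}2\,\E(R^2)+\frac{\la\eps\rho_n^2}6\,\E(R^3)+\eps^2r_n(R),
\end{equation}
in which $r_n$ is bounded and Lipschitz, uniformly in $n$. By \eqref{eq:G},
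\[
G_n(R)-G_n(R_D)\ge\|v\|^2/K-K\eps\|v\|.
\]
This yields the second part of \eqref{eq:coer}. With $R=R_n^*$, it yields $G_n(R_D)\le K\eps^2$, and then \eqref{eq:taylor} at $R_D$ gives the expansion of $\rho_n$. After substituting that expansion and modifying $r_n$, the two middle terms of \eqref{eq:taylor} become $\frac12\eps\rho^2\sigma^2(R)(d(R)-d_D)$. Since $\sigma^2$ and $d$ are Lipschitz, \eqref{eq:Gn} follows.
\end{proof}

\subsection{A static problem}

For $s\ge0$, define
\[
Q_n(s)=\sup_{R\in\mA}\big\{s\big(d(R)-d_D\big)-G_n(R)\big\}.
\]
For $s\in\mathbb R$, define the treaty
\[
R^{[s]}(y)=\left(\frac{\theta+\eta y+sf(y)/\la}{\rho+\eta}\right)_+\wedge y.
\]
We now show that these treaties nearly attain the supremum.

\begin{lemma}\label{lem:Q}
For all $s\ge0$,
\begin{equation}\label{eq:Qbound}
Q_n(s)\le Ks\min\{1,s+\eps\}.
\end{equation}
Moreover, $nG_n(R_D)\to\Gamma(-b)$, and, as $s+\eps\to0$,
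\begin{equation}\label{eq:Qlim}
Q_n(s)=\Gamma(s-\eps b)-\Gamma(-\eps b)+o(s^2+\eps^2).
\end{equation}
For small $s+\eps$, the treaty $R^{[s-\eps b]}$ is admissible, satisfies $\|v\|^2+G_n\le K(s+\eps)^2$, and attains $Q_n(s)$ up to $o(s^2+\eps^2)$. If \eqref{eq:cede} holds, then $d^*>d_D$.
\end{lemma}

\begin{proof}
By \eqref{eq:coer}, $d(R)-d_D\le K\min\{1,\sqrt{G_n(R)}+\eps\}$, which implies \eqref{eq:Qbound}.

Let $s'=s-\eps b$, and set
\[
H(R)=s\big(d(R)-d_D\big)-G_n(R)+G_n(R_D),\qquad H_0(R)=s'\E(fv)-G(R).
\]
Both vanish at $R_D$, and both are negative unless $\|v\|\le K(s+\eps)$. Treaties in this ball are admissible when $s+\eps$ is small. On the ball, $|H-H_0|\le K(s+\eps)^{5/2}$, by \eqref{eq:grad} and \eqref{eq:Gn}.

The integrand of $H_0$ is maximized, for each $y$, by $R^{[s']}(y)$. By \eqref{eq:G}, its maximum equals
\[
\max_{-R_D(y)\le v\le y-R_D(y)}\Big\{s'f(y)v-\la(\theta-\rho y)_+|v|-\frac{\la(\rho+\eta)}2v^2\Big\},
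\]
which lies between $0$ and $(s'f(y))^2/(2\la(\rho+\eta))$. Fix $y>0$ and let $|s'|$ be small. If $y<y_0$, the maximum is $0$. If $y>y_0$, it equals the upper bound, because $0<R_D(y)<y$. If $y=y_0$, only $v\le0$ is allowed, so it equals the upper bound when $s'f(y_0)<0$ and $0$ otherwise. Dominated convergence gives $\max H_0=\Gamma(s')+o(s'^2)$. Thus,
\[
Q_n(s)+G_n(R_D)=\Gamma(s-\eps b)+o(s^2+\eps^2).
\]
Because $Q_n(0)=0$, we obtain the limit of $nG_n(R_D)$, and then \eqref{eq:Qlim}. The bound on $G_n(R^{[s']})$ follows from $H(R^{[s']})\ge-K(s+\eps)^{5/2}$.

Finally, for $s'>0$, the treaty $R^{[s']}$ has $\|v\|\le Ks'$ and $\E(fv)\ge s'\Gamma(1)+o(s')$. Under \eqref{eq:cede}, inequality \eqref{eq:grad} then gives $d(R^{[s']})>d_D$ for small $s'$.
\end{proof}

\subsection{A uniform Cram\'er-Lundberg estimate}

For $R\in\mA$, let $d_n(R)=(g_R'/g_R)(\eps\rho_n(R))$. We have $(g_R'/g_R)(0)=d(R)$, and $(g_R'/g_R)'(0)=\E(R^4)/(6\E(R^2))-d^2(R)$ is Lipschitz in $R$. Therefore, \eqref{eq:coer} gives
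\begin{equation}\label{eq:dn}
d_n(R)-d_n(R_D)=d(R)-d_D+\mO\big(\eps(\eps+\|v\|)\big).
\end{equation}
The following lemma is a form of the Cram\'er-Lundberg approximation with a remainder that is uniform over treaties.

\begin{lemma}\label{lem:B}
There exists $c_1>0$ with the following property. For each $R\in\mA$, there is a function $B_R$, Lipschitz on $[0,\infty)$, such that
\[
B_R(z)=\frac{e^{-\rho_n(R)z}-1}{\rho_n(R)}-\eps d_n(R),\qquad z<0,
\]
and, for almost every $z>0$,
\[
\mL_n^RB_R(z)=0,\qquad |B_R(z)|+\eps|B_R'(z)|\le K\eps e^{-c_1z/\eps}.
\]
\end{lemma}

\begin{proof}
Write $a=\eps\rho_n(R)$, $g=g_R$, and $p=\E R+\eps\mu(R)/\la=\E R+ag(a)$. The function $q(y)=\pr(R>y)/p$ has mass less than $1$ on $[0,\infty)$. Let $W=0$ on $(-\infty,0)$, and let
\[
W(u)=\frac1p\bigg(1+\sum_{j\ge1}\int_0^uq^{*j}(y)\,dy\bigg),\qquad u\ge0.
\]
Then $W(\infty)=1/(ag(a))$, and $pW(u)=1+\E\int_{u-R}^uW(y)\,dy$ for $u\ge0$. Differentiating this identity shows that $\mL_n^R$ annihilates $W(\cdot/\eps)$ almost everywhere on $(0,\infty)$. The Laplace transform of $W'-q/p$ is $\hat q^2/\Xi$, in which
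\[
\hat q(s)=\frac{1-\E e^{-sR}}{ps},\qquad \Xi(s)=p\big(1-\hat q(s)\big)=ag(a)+sg(-s).
\]

We locate the zeros of $\Xi$. Note that $\Xi(-a)=0$ and $\Xi'(0)=\E(R^2)/2$. Hence, there is $r_0\in(0,\gamma)$, independent of $R$, such that $\operatorname{Re}\Xi'\ge1/K$ on $|s|\le r_0$. On that disk, $|\Xi(s)|\ge|s+a|/K$. For real $\omega$ with $|\omega|\ge r_0/2$, Lemma \ref{lem:basic} gives
\[
\operatorname{Re}\Xi(i\omega)\ge\int_0^\infty(1-\cos\omega y)\pr(R>y)\,dy\ge c_0\int_0^{c_0}(1-\cos\omega y)\,dy\ge\frac1K.
\]
In the strip $|\operatorname{Re}s|\le\gamma$, we have $|\Xi'(s)|\le K$ and $|\hat q(s)|\le K/(1+|s|)$.

Choose $c_1\in(0,r_0/2)$ small, and take $n$ so large that $\eps\rho\le c_1/2$. Then $-a$ is the only zero of $\Xi$ in the strip $-c_1\le\operatorname{Re}s\le0$. Moreover, $|\Xi|\ge1/K$ on the left edge of this strip and on the part with $|\operatorname{Im}s|\ge r_0/2$. Invert the transform along the imaginary axis, and shift the contour to $\operatorname{Re}s=-c_1$. Because $\hat q(-a)=1$ and $q(u)\le Ke^{-\gamma u}$, we obtain, almost everywhere,
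\begin{equation}\label{eq:W}
W'(u)=\frac{e^{-au}}{\Xi'(-a)}+\mO(e^{-c_1u}),\qquad \Xi'(-a)=g(a)+ag'(a).
\end{equation}

Now define
\[
B_R(\eps u)=\eps\left(\Xi'(-a)W(u)+\frac{e^{-au}-1}a-\frac{g'(a)}{g(a)}\right).
\]
This function has the stated form for $u<0$, and $\mL_n^R$ annihilates each of its three terms. It tends to $0$ as $u\to\infty$, by the value of $W(\infty)$. The bound on $B_R'$ follows from \eqref{eq:W}, and integrating it gives the bound on $B_R$.
\end{proof}

\section{Bounds for the loss}\label{sec:bounds}

\subsection{Arbitrary admissible strategies}\label{sec:general}

On $\{\tau<\infty\}$, let $\zeta=-Z_\tau/\eps$ be the scaled deficit. We first show that no admissible strategy can make it large.

\begin{lemma}\label{lem:occ}
For every admissible strategy and every initial state in $\mD$,
\[
\E\big(e^{\gamma\zeta};\,\tau<\infty\big)\le K,\qquad
\E\int_0^\tau e^{-sZ_t}\,dt\le\frac K{s^2}\quad\text{for }2\rho\le s\le\gamma/\eps.
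\]
\end{lemma}

\begin{proof}
For such $s$, \eqref{eq:exp} and $G\ge0$ give
\[
\mL_n^Re^{-sz}\ge\tfrac12s(s-\rho)\sigma^2(R)e^{-sz}\ge s^2e^{-sz}/K.
\]
Let $\phi(z)=\min\{e^{-\gamma z/\eps},e^{\gamma L}\}$. For $z\ge0$,
\[
\mL_n^R\phi(z)\ge ne^{-\gamma z/\eps}\big(1/K-\la\E(e^{\gamma Y};\,Y>L)\big).
\]
Fix $L$ so that the last factor is positive. Because $\phi$ is nonincreasing, the $dM$ term in Dynkin's formula for $\phi(Z)$ is nonnegative. Since $\phi$ is bounded, it follows that $\E\int_0^\tau e^{-\gamma Z_t/\eps}dt\le K/n$. The compensation formula then gives
\[
\E\big(e^{\gamma\zeta};\,\tau<\infty\big)\le n\la\,\E(e^{\gamma Y})\;\E\int_0^\tau e^{-\gamma Z_t/\eps}\,dt\le K.
\]
Thus, $\E e^{-sZ_{\tau\wedge t}}\le K$, and Dynkin's formula for $e^{-sZ}$ proves the second inequality.
\end{proof}

Set $C_n=1/(1+\eps\rho_nd_n(R_D))$, and define, for all $x\le m$,
\[
h_n(m)=\big(1-C_ne^{-\rho_n(1-\alp)m}\big)^{\frac\alp{1-\alp}},\qquad
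V_n(x,m)=h_n(m)\big(1-C_ne^{-\rho_n(x-\alp m)}\big).
\]
Define the \emph{cost} of a strategy by
\[
I(\mR)=\E\int_0^\tau h_n(M_t)e^{-\rho_nZ_t}G_n(R_t)\,dt\ge0.
\]
The next proposition expresses the probability of avoiding drawdown through the deficit and the cost.

\begin{proposition}\label{prop:id}
For every admissible strategy,
\begin{equation}\label{eq:id}
\pr(\tau=\infty)=V_n(x,m)+C_n\rho_n\left\{\E\left(h_n(M_\tau)\Big(\frac{e^{\rho_n\eps\zeta}-1}{\rho_n}-\eps d_n(R_D)\Big);\,\tau<\infty\right)-I(\mR)\right\}.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[$(i)$] Under $R_D$, we have $\E(e^{-\rho_nZ_t};\,\tau>t)\le Ke^{-t/K}$ and $I(R_D)\le K\eps^2$.
\item[$(ii)$] Uniformly on $\mD$, we have $\psi_{D,n}-\psi_n\le K\eps$, and $\pr(\tau<\infty)\le\psi_{D,n}+\eps$ implies $I(\mR)\le K\eps$.
\item[$(iii)$] Fix $(x,m)\in\mD$ with $m>0$. Along any sequence of strategies with $I\to0$ as $n\to\infty$, we have $\pr(\tau<\infty)\to\psi_D(x,m)$ and
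\begin{equation}\label{eq:w}
\E\big(h_n(M_\tau);\,\tau<\infty\big)\to w(x,m):=h_D(m)e^{-\rho(x-\alp m)}+\frac\alp{1-\alp}\cdot\frac{1-\psi_D(x,m)}{e^{\rho(1-\alp)m}-1}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Differentiation shows that $\partial_mV_n=0$ at $x=m$, whatever the value of $C_n$. Also, $\mL_n^RV_n=-C_n\rho_nh_n(m)e^{-\rho_nz}G_n(R)$, in which $z=x-\alp m$. Apply Dynkin's formula up to $\tau\wedge t$. By Lemma \ref{lem:occ}, there are $t_j\to\infty$ with $\E(e^{-2\rho Z_{t_j}};\,\tau>t_j)\to0$. Since $0\le1-V_n\le Ke^{-\rho_nz}$ on $\mD$, it follows that
\[
\E\big(V_n(X_{t_j},M_{t_j});\,\tau>t_j\big)\to\pr(\tau=\infty).
\]
The cost converges monotonically, and the term at $\tau$ converges by Lemma \ref{lem:occ}. This proves \eqref{eq:id}.

Under $R_D$, we have $Z_t\ge(1-\alp)\mu_Dt-2\sup_{s\le t}|\xi_s-\mu_Ds|$. Doob's inequality and \eqref{eq:exp} give the exponential bound in $(i)$, and $G_n(R_D)\le K\eps^2$ gives the bound on the cost.

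By Lemma \ref{lem:occ}, the expectation displayed in \eqref{eq:id} is $\mO(\eps)$, uniformly on $\mD$. Comparing a strategy with $R_D$ proves $(ii)$. The first limit in $(iii)$ follows from $V_n\to1-\psi_D$.

For \eqref{eq:w}, let $w_n=-\partial V_n/\partial C_n$; that is,
\[
w_n=h_n(m)e^{-\rho_nz}+\frac\alp{1-\alp}\cdot\frac{V_n}{e^{\rho_n(1-\alp)m}-C_n}.
\]
Then $\partial_mw_n=0$ at $x=m$. At the states visited before $\tau$, we have $0\le w_n\le Ke^{-\rho_nz}$ and $|\mL_n^Rw_n|\le Kh_ne^{-\rho_nz}G_n(R)$, with $K$ depending on the initial maximum. At drawdown, $w_n=h_n(M_\tau)+\mO(\eps e^{\gamma\zeta})$. The same use of Dynkin's formula gives $\E(h_n(M_\tau);\,\tau<\infty)=w_n(x,m)+\mO(\eps+I)$.
\end{proof}

\subsection{The surplus on renewal dates}

From now on, fix $\bar\Del<\infty$ and an initial state with $\alp m<x\le m$; constants may depend on both. Consider a $\Del$-strategy with $\Del\le\bar\Del$, and set
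\[
\ell=(1-\alp)m,\qquad r=\sigma_D\sqrt\Del,\qquad \del=\eps/r,\qquad A=\max\big\{1,2\rho\sigma_D\sqrt{\bar\Del}\big\}.
\]
In the rest of Section \ref{sec:bounds}, we assume that $\del$ is less than a sufficiently small constant.

On $\{\tau>k\Del\}$, define $U_k=Z_{k\Del}/r$, $v_k=R_{(k)}-R_D$, and
\begin{align*}
P_k&=\E\big(h_n(M_\tau)\mathbf 1_{\{\tau\le(k+1)\Del\}}\,\big|\,\mF_{k\Del}\big),\\
T_k&=\E\bigg(\int_{k\Del}^{\tau\wedge(k+1)\Del}h_n(M_t)e^{-\rho_nZ_t}\,dt\,\bigg|\,\mF_{k\Del}\bigg)>0.
\end{align*}
For random variables $\phi_k$ and events $E_k$, abbreviate
\[
\Sm[\phi_k;E_k]=\sum_{k\ge0}\E\big(\phi_k;\,E_k\cap\{\tau>k\Del\}\big),
\]
and omit $E_k$ when there is no restriction. Note that $\Sm[P_k]=\E(h_n(M_\tau);\,\tau<\infty)\le1$ and $I(\mR)=\Sm[G_n(R_{(k)})T_k]$.

The first lemma concerns a single term.

\begin{lemma}\label{lem:term}
On $\{\tau>k\Del\}$, for all $u\ge0$,
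\begin{gather}
\pr\Big(\inf_{k\Del\le t\le(k+1)\Del}Z_t\le ur\,\Big|\,\mF_{k\Del}\Big)\le Ke^{4A(u-U_k)},\label{eq:tail}\\
P_k\le Ke^{-4AU_k},\qquad K^{-1}\Del(U_k\wedge1)e^{-AU_k}\le T_k\le\Del.\label{eq:PT}
\end{gather}
\end{lemma}

\begin{proof}
Condition on $\mF_{k\Del}$ and restart the clock, so that the treaty is constant, $Z_0=z=rU_k$, and $M_0\ge m$. Let $\xi^*=\sup_{t\le\Del}|\xi_t|$. By \eqref{eq:exp}, Doob's inequality, and $0\le M_t-M_0\le\xi^*$,
\begin{equation}\label{eq:xistar}
\E e^{8A\xi^*/r}\le K,\qquad z-2\xi^*\le Z_t\le z+\xi^*\quad\text{for }t\le\Del.
\end{equation}
Markov's inequality gives \eqref{eq:tail} and the bound on $P_k$. Clearly, $T_k\le\Del$.

For the lower bound, suppose $z>0$. Let $r'=r\wedge(\ell/2)\ge r/K$ and $z'=z\wedge r'$, and let $S$ be the exit time of $\xi$ from $(-z',r')$. Consider $t<S$. If $M_t=M_0$, then $Z_t=z+\xi_t>0$. Otherwise, $M_t-X_t\le2r'\le\ell$, so $Z_t\ge0$. Hence, $\tau\ge S$.

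The function $\phi(y)=(y+z')(r'-y)$ satisfies $\mL_n^R\phi\ge-K$ on $(-z',r')$, and it is nonpositive elsewhere. Therefore,
\[
z'r'-K\E(S\wedge\Del)\le\E\phi(\xi_{S\wedge\Del})\le r'^2\,\pr(S>\Del)\le K\E(S\wedge\Del),
\]
so $\E(S\wedge\Del)\ge\Del(U_k\wedge1)/K$. Before $S$, the integrand of $T_k$ is at least $h_n(m)e^{-\rho(z+r)}\ge e^{-AU_k}/K$.
\end{proof}

The second lemma counts the renewal dates on which the surplus is near the drawdown level. What matters in \eqref{eq:near} is that the exponent exceeds $1$.

\begin{lemma}\label{lem:skel}
For every $\Del$-strategy,
\begin{align}
\Sm\big[e^{-aU_k}\big]&\le K/a^2,&&2\rho r\le a\le A,\label{eq:far}\\
\Sm[1;\,U_k\le u]&\le K(u+\del)^{3/2},&&0<u\le1.\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Use the notation of the preceding proof. By \eqref{eq:xistar} and Jensen's inequality,
\[
\E\int_0^{\tau\wedge\Del}e^{-aZ_t/r}\,dt+\Del\,\pr(\tau\le\Del)\ge\Del\,\E e^{-a(z+\xi^*)/r}\ge\Del e^{-az/r}/K.
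\]
Summing over terms and applying Lemma \ref{lem:occ} with $s=a/r$ proves \eqref{eq:far}.

If $ur>\ell/4$, then $u\ge1/K$, and \eqref{eq:near} follows from \eqref{eq:far}. So, assume $ur\le\ell/4$. We claim that, for a single term,
\begin{equation}\label{eq:local}
\pr(Z_\Del\le ur,\ \tau>\Del)\le K(u+\del)^2.
\end{equation}

Divide $[0,\Del]$ into thirds. The reversed process $\hat\xi_t=\xi_\Del-\xi_{(\Del-t)-}$, $t\le\Del/3$, has the law of $\xi$ and depends only on the increments in the last third. Let $E$ be the event that $\hat\xi$ does not make its first exit from $(-\ell/2,2ur)$ through the upper endpoint by time $\Del/3$.

The event in \eqref{eq:local} is contained in $E$. Indeed, suppose $Z_\Del\le ur$ and such an exit occurs at time $t$. On $[\Del-t,\Del]$, the surplus is at most $X_\Del+\ell/2\le M_\Del-\ell/4$, so $M$ is constant there. Then $Z_{(\Del-t)-}=Z_\Del-2ur<0$, and $\tau\le\Del$.

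To bound $\pr(E)$, let $S$ now be the time at which $\xi$, which has no upward jumps, reaches $2ur$. Since $2ur-\xi_{t\wedge S}$ is a nonnegative supermartingale, $\xi$ falls to $-\ell/2$ before $S$ with probability at most $4ur/\ell$. Optional stopping also gives $\E e^{-S/\Del}=e^{-2urs}$, in which $s>0$ solves $\ln\E e^{s\xi_\Del}=1$. By \eqref{eq:exp}, $s\le K/r$. Thus, $\pr(S>\Del/3)\le K\E(1-e^{-S/\Del})\le Ku$, and so $\pr(E)\le Ku$.

According to whether or not the maximum increases after time $\Del/3$, the variable $Z_\Del$ equals one of
\[
(1-\alp)X_{\Del/3}+(X_\Del-X_{\Del/3})-\alp\sup_{\Del/3\le t\le\Del}(X_t-X_{\Del/3})
\qquad\text{and}\qquad X_\Del-\alp M_{\Del/3}.
\]
Given the increments in the last two thirds, the first expression is a constant plus $(1-\alp)\xi_{\Del/3}$. Given the increments in the first and last thirds, the second is a constant plus a copy of $\xi_{\Del/3}$. Either conditioning determines $E$.

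By the Berry-Esseen inequality for compound Poisson sums \cite{Mi}, the distribution function of $\xi_{\Del/3}$ differs from the normal one with the same mean and variance by at most an absolute constant times $\E(R^3)\|R\|^{-3}(n\la\Del/3)^{-1/2}\le K\del$. So, each expression lies in $[0,ur]$ with conditional probability at most $K(u+\del)$. Multiplying by $\pr(E)$ proves \eqref{eq:local}.

Take the geometric mean of \eqref{eq:local} and \eqref{eq:tail}, with weights $3/4$ and $1/4$, to obtain
\[
\pr\big(U_{k+1}\le u,\ \tau>(k+1)\Del\,\big|\,\mF_{k\Del}\big)\le K(u+\del)^{3/2}e^{-AU_k}.
\]
Sum over $k$ and use \eqref{eq:far}. The date $0$ contributes at most $Ku^{3/2}$, because $U_0\ge1/K$.
\end{proof}

\subsection{Reduction to a sum over terms}

Define the gain from the $k$th term, and the total gain, by
\[
j_k=\eps\big(d(R_{(k)})-d_D\big)P_k-G_n(R_{(k)})T_k,\qquad J(\mR)=\Sm[j_k].
\]
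In the following proposition, we show that $J$ determines the probability of drawdown to the accuracy that we need.

\begin{proposition}\label{prop:red}
For every $\Del$-strategy, $\pr(\tau=\infty)=V_n(x,m)+C_n\rho_n(J(\mR)+\mE)$, in which
\begin{equation}\label{eq:err}
|\mE|\le K\eps\del^{3/2}+K\eps^2\Big(\eps+\Sm\big[\|v_k\|^2P_k\big]^{1/2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $R=R_\tau$ be the treaty in force at drawdown. For $0<s\le\rho$, the derivative of $(e^{s\eps\zeta}-1)/s$ with respect to $s$ lies between $0$ and $\eps^2\zeta^2e^{\rho\eps\zeta}$. Hence, by \eqref{eq:coer}, \eqref{eq:dn}, and Lemma \ref{lem:B},
\[
\frac{e^{\rho_n\eps\zeta}-1}{\rho_n}-\eps d_n(R_D)=\eps\big(d(R)-d_D\big)+B_R(Z_\tau)+\mO\big(\eps^2(\eps+\|v\|)e^{\gamma\zeta/2}\big).
\]
Substitute this into \eqref{eq:id}. The first term on the right, together with $-I(\mR)$, gives $J(\mR)$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:occ}, the last term contributes at most the second term of \eqref{eq:err}.

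For the middle term, apply Dynkin's formula to $h_n(M)B_{R_{(k)}}(Z)$ from $k\Del$ to $\tau\wedge(k+1)\Del$. The null set in Lemma \ref{lem:B} is harmless, because $Z$ increases at a positive speed between claims. The $dt$ term vanishes. The $dM$ term acts only when $Z=(1-\alp)M$, and $h_n'$ is bounded on $[m,\infty)$. Summing over $k$ gives
\[
\big|\E\big(h_n(M_\tau)B_{R_\tau}(Z_\tau);\,\tau<\infty\big)\big|\le K\eps\,\Sm\big[e^{-c_1U_k/\del}\big]+K\int_m^\infty e^{-c_1(1-\alp)y/\eps}\,dy.
\]
The sum on the right is at most $K\del^{3/2}$, by \eqref{eq:near} for $U_k\le1$ and by \eqref{eq:far} for $U_k>1$. The integral is at most $K\eps\del^{3/2}$, because $\eps\le K\del$.
\end{proof}

The upper bound for the loss now follows from the static problem.

\begin{proposition}\label{prop:upper}
For every $\Del$-strategy and every $L\ge1$,
\begin{gather}
j_k\le T_k\,Q_n\Big(\frac{\eps P_k}{T_k}\Big)\le\frac K{n\Del}\cdot\frac{P_k}{(U_k\wedge1)+\del},\label{eq:jk}\\
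\Sm\left[\frac{P_k}{(U_k\wedge1)+\del};\ U_k\notin(1/L,L)\right]\le K(1/L+\del)^{1/2}+Ke^{-L}.\label{eq:off}
\end{gather}
Consequently, $\Lambda_n(\Del)\le K/(n\Del)$.
\end{proposition}

\begin{proof}
The first inequality in \eqref{eq:jk} is the definition of $Q_n$. By \eqref{eq:Qbound} and \eqref{eq:PT}, the middle expression is at most
\[
K\eps P_k\min\left\{1,\frac{\eps/\Del}{U_k\wedge1}\right\}.
\]
Since $\eps/\Del\ge\del/K$, the second inequality follows.

Integration by parts and \eqref{eq:near} give $\Sm[(U_k+\del)^{-1};\,U_k\le u]\le K(u+\del)^{1/2}$ for $u\le1$. Also, \eqref{eq:PT} and \eqref{eq:far} give $\Sm[P_k;\,U_k\ge L]\le Ke^{-L}$. These two bounds prove \eqref{eq:off}.

With $L=1$, we obtain $J(\mR)\le K/(n\Del)$. On the other hand, $J(R_D)=-I(R_D)\ge-K/n$. Finally,
\begin{equation}\label{eq:small}
\eps\del^{3/2}\le K\sqrt\eps/(n\Del),
\end{equation}
so $|\mE|\le K/(n\Del)$ for both strategies. Proposition \ref{prop:red} completes the proof.
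\end{proof}

\section{Exact order of the loss}\label{sec:exact}

\subsection{Limits of the scaled loss}

Let $\E_D$ denote expectation when the surplus is a Brownian motion with drift $\mu_D$ and variance $\sigma_D^2$. Define the diffusion analogs of $P_k$ and $T_k$ by
\[
P^\Del(x,m)=\E_D^{x,m}\big(h_D(M_\tau);\,\tau\le\Del\big),\qquad
T^\Del(x,m)=\E_D^{x,m}\int_0^{\tau\wedge\Del}h_D(M_t)e^{-\rho Z_t}\,dt.
\]
Let $S_u$ be the time at which a standard Brownian motion started at $u>0$ hits $0$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, set
\[
\bar P(u)=\pr(S_u\le1)=2\Phi(-u),\qquad \bar T(u)=\E(S_u\wedge1)=1-(1+u^2)\bar P(u)+2u\varphi(u),
\]
and define the universal constant
\[
\chi=2\int_0^\infty\frac{u\bar P^2(u)}{\bar T(u)}\,du\approx0.77.
\]
Recall $\Gamma$ and $w$ from \eqref{eq:Gamma} and \eqref{eq:w}.

\begin{theorem}\label{thm:limits}
Fix $(x,m)$ with $\alp m<x\le m$, and let $n\to\infty$, possibly along a subsequence.
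\begin{enumerate}
\item[$(a)$] If $\Del_n\to\Del\in(0,\infty)$, then
\[
n\Lambda_n(\Del_n)\to\rho\sum_{k\ge0}\E_D^{x,m}\left(\frac{\Gamma(P^\Del-bT^\Del)}{T^\Del}(X_{k\Del},M_{k\Del});\ \tau>k\Del\right).
\]
\item[$(b)$] If $\Del_n\to0$ and $\sqrt n\Del_n\to\infty$, then
\[
n\Del_n\Lambda_n(\Del_n)\to\chi\,\rho\,\Gamma(1)\,w(x,m).
\]
\item[$(c)$] If $\sqrt n\Del_n\to0$ and $n\Del_n\to\infty$, then
\[
\sqrt n\,\Lambda_n(\Del_n)\to\rho\,(d^*-d_D)\,w(x,m).
\]
\end{enumerate}
The three limits are finite. If \eqref{eq:cede} holds, they are positive.
\end{theorem}

\begin{proof}
In each case $\del\to0$, so the results of Section \ref{sec:bounds} apply. Call a sequence of $\Del_n$-strategies \emph{nearly optimal} if $\pr(\tau<\infty)\le\psi_n^{\Del_n}+\eps^3$. By Proposition \ref{prop:id}$(ii)$, such a sequence has $I\le K\eps$.

\medskip\noindent{\it Step} 1: {\it Preparation for $(a)$ and $(b)$.} In these cases, $\eps/\Del_n\to0$. Call a sequence of $\Del_n$-strategies \emph{efficient} if $I=o(\Del_n)$. Nearly optimal sequences are efficient, and so is the constant strategy $R_D$.

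Fix $L>1$, let $\mW_k=\{1/L<U_k<L\}$, and write $K_L$ for constants that depend on $L$. By \eqref{eq:far}, $\Sm[1;\mW_k]\le K_L$. For an efficient sequence, \eqref{eq:coer} and \eqref{eq:PT} give
\begin{equation}\label{eq:vsmall}
\Sm\big[\|v_k\|^2;\,\mW_k\big]\le K_L\big(I/\Del_n+\eps^2\big)\to0.
\end{equation}
Since $L$ is arbitrary, \eqref{eq:off} then shows $\Sm[\|v_k\|^2P_k]\to0$. By Proposition \ref{prop:red} and \eqref{eq:small}, every efficient sequence satisfies
\begin{equation}\label{eq:gain}
\psi_{D,n}-\pr(\tau<\infty)=C_n\rho_n\big(J(\mR)-J(R_D)\big)+o\big(1/(n\Del_n)\big),
\end{equation}
and $C_n\rho_n\to\rho$.

For upper bounds, we will apply \eqref{eq:jk} to a nearly optimal sequence. For lower bounds, we will use \emph{test strategies}, defined as follows. In selected terms in which $\mW_k$ occurs, use $R^{[s_k-\eps b]}$, with an $\mF_{k\Del_n}$-measurable $s_k\in[0,K_L\eps/\Del_n]$. In all other terms, use $R_n^*$.

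By Lemma \ref{lem:Q}, a test strategy is admissible and has $I\le K_L\Del_n(\eps/\Del_n)^2$, so it is efficient. In a selected term,
\begin{equation}\label{eq:test}
j_k\ge T_kQ_n(s_k)-K_L\frac\eps{\Del_n}\,|\eps P_k-s_kT_k|-o\big(1/(n\Del_n)\big),
\end{equation}
uniformly for fixed $L$. In any other term, $G_n=0$ and $\|v_k\|\le K\eps$, so $|j_k|\le KP_k/n$.

\medskip\noindent{\it Step} 2: {\it Proof of $(a)$.} Take an efficient sequence, and continue it by $R_D$ after $\tau$. For fixed $t$, the variables $\sup_{s\le t}Z_s$ are tight, and \eqref{eq:coer} gives
\[
\E\int_0^{\tau\wedge t}e^{-\rho_nZ_s}\|R_s-R_D\|^2\,ds\le K(I+\eps^2t)\to0.
\]
Hence, the bounded variables $\int_0^t\|R_s-R_D\|^2ds$ tend to $0$ in mean.

Compare $X$ with the surplus under $R_D$ driven by the same claims. The drift of the difference is at most $K\|R_s-R_D\|$, and its martingale part has predictable variation $\la\int\|R_s-R_D\|^2ds$. By Doob's inequality and Donsker's theorem, $X$ converges weakly, uniformly on compact intervals, to the Brownian surplus.

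For that limit, $Z$ becomes negative immediately after it reaches $0$. Also, neither $\tau$ nor $Z_t$, $t>0$, has a finite atom. Thus, for each $k$, the triple $(X_{k\Del_n},M_{k\Del_n},\mathbf 1_{\{\tau>k\Del_n\}})$ converges in law to its diffusion analog. Together with Proposition \ref{prop:id}$(iii)$, this gives
\begin{equation}\label{eq:late}
\lim_{k_0\to\infty}\limsup_{n\to\infty}\Sm[P_k;\,k\ge k_0]\le\lim_{k_0\to\infty}\pr_D(k_0\Del<\tau<\infty)=0.
\end{equation}

The same weak convergence holds over a single term, for constant treaties that tend to $R_D$ and for convergent initial states. By \eqref{eq:vsmall} and tightness, it follows that
\[
P_k-P^\Del(X_{k\Del_n},M_{k\Del_n})\to0,\qquad T_k-T^\Del(X_{k\Del_n},M_{k\Del_n})\to0,
\]
in probability on $\mW_k\cap\{\tau>k\Del_n\}$. The functions $P^\Del$ and $T^\Del$ are continuous, and \eqref{eq:PT} bounds $T_k$ and $T^\Del$ below by $1/K_L$ on this event. Take $L$ so large that $1/L<\lim U_0<L$. By \eqref{eq:Qlim} and bounded convergence,
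\begin{equation}\label{eq:window}
n\,\Sm\Big[T_kQ_n\Big(\frac{\eps P_k}{T_k}\Big);\,\mW_k,\ k<k_0\Big]\to
\sum_{k<k_0}\E_D\left(\frac{\Gamma(P^\Del-bT^\Del)}{T^\Del}-\Gamma(-b)T^\Del;\ \mW_k,\ \tau>k\Del\right),
\end{equation}
in which the functions on the right are evaluated at $(X_{k\Del},M_{k\Del})$.

Let $\Sigma\in[0,\infty]$ be the series in $(a)$, and let $\Theta=\E_D\int_0^\tau h_D(M_t)e^{-\rho Z_t}dt$. Proposition \ref{prop:id}$(i)$, weak convergence, and Lemma \ref{lem:Q} give $\Theta<\infty$ and
\[
nJ(R_D)=-nG_n(R_D)\,\E\int_0^\tau h_n(M_t)e^{-\rho_nZ_t}\,dt\to-\Gamma(-b)\Theta.
\]
As $k_0\to\infty$ and then $L\to\infty$, the right side of \eqref{eq:window} tends to $\Sigma-\Gamma(-b)\Theta$. By \eqref{eq:jk}, \eqref{eq:off}, and \eqref{eq:late}, the positive parts of the omitted terms $nj_k$ contribute nothing in this limit. Applying \eqref{eq:gain} to a nearly optimal sequence gives $\limsup n\Lambda_n(\Del_n)\le\rho\Sigma$.

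For the reverse inequality, use the test strategy that selects the terms $k<k_0$ in which $\mW_k$ occurs, with
\[
s_k=\eps\,\frac{P^\Del}{T^\Del}(X_{k\Del_n},M_{k\Del_n}).
\]
By \eqref{eq:test} and \eqref{eq:Qlim}, the selected terms contribute to $nJ$, in the limit, at least the right side of \eqref{eq:window}. The other terms are negligible as $k_0,L\to\infty$, by \eqref{eq:off} and \eqref{eq:late}. Hence, $\liminf n\Lambda_n(\Del_n)\ge\rho\Sigma$. Proposition \ref{prop:upper} now shows that $\Sigma<\infty$.

\medskip\noindent{\it Step} 3: {\it Proof of $(b)$.} Take an efficient sequence, and define a measure on $[0,\infty)$ by
\[
\nu_n(du)=\Sm\big[h_n(M_{k\Del_n});\,U_k\in du\big].
\]
We show that $\nu_n$ converges vaguely to $2w(x,m)\,u\,du$.

For large $n$, \eqref{eq:far} applies to each fixed $a\in(0,A]$. So, every subsequence has a further subsequence with a vague limit $\nu$, and $\nu([0,u])\le Ku^2$ for $u\ge1$. By \eqref{eq:near}, $\nu(\{0\})=0$.

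Consider a term in which $\mW_k$ occurs and $\|v_k\|\to0$. The process $\{\xi_{t\Del_n}/r\}_{t\le1}$ converges to standard Brownian motion, by \eqref{eq:exp} and $\del\to0$. At the start of the term, $M-X\ge\ell-Lr$, so $M$ stays constant with probability tending to $1$. Therefore, uniformly over such initial states,
\begin{equation}\label{eq:PTlim}
P_k=h_n(M_{k\Del_n})\big(\bar P(U_k)+o(1)\big),\qquad T_k=\Del_nh_n(M_{k\Del_n})\big(\bar T(U_k)+o(1)\big).
\end{equation}
Similarly, if $\phi$ is continuous with compact support in $(0,\infty)$, then
\[
\E\big(h_n(M_{(k+1)\Del_n})\phi(U_{k+1})\mathbf 1_{\{\tau>(k+1)\Del_n\}}\,\big|\,\mF_{k\Del_n}\big)=h_n(M_{k\Del_n})\big(\Pi\phi(U_k)+o(1)\big),
\]
in which $\Pi\phi(u)=\int_0^\infty(\varphi(y-u)-\varphi(y+u))\phi(y)\,dy$ is the transition operator of killed Brownian motion.

Sum this relation over $k$. By \eqref{eq:vsmall}, the terms in which $\mW_k$ occurs and $\|v_k\|$ exceeds a given positive number have total weight tending to $0$. By \eqref{eq:tail}, \eqref{eq:far}, and \eqref{eq:near}, the terms in which $\mW_k$ fails are negligible as $L\to\infty$. Also, $\phi(U_0)=0$ for large $n$. We obtain $\int\phi\,d\nu=\int\Pi\phi\,d\nu$.

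Thus, the odd extension $\tilde\nu$ of $\nu$ is a tempered distribution with $\tilde\nu=\tilde\nu*\varphi$. Its Fourier transform is annihilated by $1-e^{-\omega^2/2}$, whose only real zero is a double zero at the origin. So, $\tilde\nu$ has an affine density. Because $\tilde\nu$ is odd, $\nu$ is a multiple of $u\,du$. Summing the first relation in \eqref{eq:PTlim} in the same way, and using \eqref{eq:w}, gives $\int\bar P\,d\nu=w(x,m)$. Since $\int_0^\infty u\bar P(u)\,du=1/2$, the multiple is $2w(x,m)$, as claimed.

On $\mW_k$, when \eqref{eq:PTlim} holds, the number $\eps P_k/T_k$ is of order $\eps/\Del_n$. It tends to $0$ and is much larger than $\eps$. Hence, by \eqref{eq:Qlim}, \eqref{eq:jk}, and \eqref{eq:vsmall},
\begin{equation}\label{eq:windowb}
\limsup_{n\to\infty}\,n\Del_n\,\Sm[j_k;\,\mW_k]\le2w(x,m)\Gamma(1)\int_{1/L}^L\frac{u\bar P^2(u)}{\bar T(u)}\,du.
\end{equation}
By \eqref{eq:test}, the right side is attained as a limit by the test strategy that selects every term in which $\mW_k$ occurs, with
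\[
s_k=\frac{\eps\bar P(U_k)}{\Del_n\bar T(U_k)}.
\]
For that strategy, the remaining terms contribute $\mO(1/n)$ to $J$. For a nearly optimal sequence, they are bounded above by \eqref{eq:jk} and \eqref{eq:off}. Finally, $J(R_D)=\mO(1/n)=o(1/(n\Del_n))$. Letting $L\to\infty$ in \eqref{eq:windowb} and using \eqref{eq:gain} proves $(b)$.

\medskip\noindent{\it Step} 4: {\it Proof of $(c)$.} Here, \eqref{eq:err} gives $\mE=o(\eps)$ for all $\Del_n$-strategies, and $J(R_D)=o(\eps)$. For a nearly optimal sequence, \eqref{eq:w} gives
\[
J\le\eps(d^*-d_D)\,\Sm[P_k]=\eps(d^*-d_D)\big(w(x,m)+o(1)\big).
\]
Conversely, fix $R\in\mA$. Use $R$ when $U_k<L$, and use $R_n^*$ otherwise. By \eqref{eq:far}, $I\le K_L\Del_n=o(\eps)$. Since $\Sm[P_k;\,U_k\ge L]\le Ke^{-L}$, \eqref{eq:w} gives
\[
\liminf_{n\to\infty}J/\eps\ge\big(d(R)-d_D\big)w(x,m)-Ke^{-L}.
\]
Let $L\to\infty$, take the supremum over $R$, and apply Proposition \ref{prop:red}.

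\medskip\noindent{\it Step} 5: {\it Positivity.} Assume \eqref{eq:cede}. The limits in $(b)$ and $(c)$ are positive by Lemmas \ref{lem:basic} and \ref{lem:Q}. As the state approaches the drawdown level, $T^\Del\to0$, while $P^\Del$ stays bounded away from $0$. So, $P^\Del-bT^\Del>0$ near that level. The Brownian surplus is at such a state at time $\Del$, without prior drawdown, with positive probability. Thus, the summand $k=1$ in $(a)$ is positive.
\end{proof}

\subsection{Sharp optimality rate of retaining $R_D$}

We can now prove our main result, which covers all bounded terms at once.

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:cede} holds. Fix $\bar\Del\in(0,\infty)$ and $(x,m)$ with $\alp m<x\le m$. Then there exist $K$ and $N$ such that, for all $n\ge N$ and $0<\Del\le\bar\Del$,
\[
\frac1K\min\left\{\frac1{\sqrt n},\frac1{n\Del}\right\}\le\psi_{D,n}(x,m)-\psi_n^\Del(x,m)\le K\min\left\{\frac1{\sqrt n},\frac1{n\Del}\right\}.
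\]
The upper bound does not require \eqref{eq:cede}.
\end{theorem}

\begin{proof}
If $\Del\le\eps$, the upper bound follows from Proposition \ref{prop:id}$(ii)$. If $\Del>\eps$, then $\del\le K\sqrt\eps$, and it follows from Proposition \ref{prop:upper}.

For the lower bound, we claim there is $H\ge1$ such that $n\Del\Lambda_n(\Del)\ge1/H$ whenever $n\ge H$ and $H\eps\le\Del\le\bar\Del$. Otherwise, along some sequence $n\to\infty$, there are $\Del_n\le\bar\Del$ with $\sqrt n\Del_n\to\infty$ and $n\Del_n\Lambda_n(\Del_n)\to0$. A subsequence on which $\Del_n$ converges contradicts part $(a)$ or part $(b)$ of Theorem \ref{thm:limits}.

If $\Del<H\eps$, choose an integer multiple $\Del'$ of $\Del$ in $[H\eps,2H\eps]$. Every $\Del'$-strategy is a $\Del$-strategy. Thus, for large $n$, $\Lambda_n(\Del)\ge\Lambda_n(\Del')\ge\eps/(2H^2)$.
\end{proof}

The following corollary returns to the benchmark of \cite{ALMY}, the minimum $\psi_n$ over all admissible strategies. It shows that no strategy with $o(\sqrt n)$ equally spaced renewal dates per unit of time improves on $R_D$ even in the leading constant.

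\begin{corollary}
Under the hypotheses of Theorem {\rm\ref{thm:main}}, $\psi_{D,n}(x,m)-\psi_n(x,m)$ has exact order $n^{-1/2}$. For any bounded sequence $\{\Del_n\}$,
\[
\lim_{n\to\infty}\frac{\psi_n^{\Del_n}(x,m)-\psi_n(x,m)}{\psi_{D,n}(x,m)-\psi_n(x,m)}=1
\qquad\text{if and only if}\qquad \sqrt n\,\Del_n\to\infty.
\]
\end{corollary}

\begin{proof}
We have $\eps/K\le\Lambda_n(\eps)\le\psi_{D,n}-\psi_n\le K\eps$. The ratio equals $1-\Lambda_n(\Del_n)/(\psi_{D,n}-\psi_n)$, so it tends to $1$ if and only if $\sqrt n\Lambda_n(\Del_n)\to0$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The condition $x>\alp m$ cannot be dropped. Let $\alp=0$ and $x=0$, and assume \eqref{eq:cede}. Under a constant treaty, the probability of avoiding ruin is $\mu(R)/(\mu(R)+\sqrt n\la\E R)$. At $R_D$, the derivative of $\ln(\mu(R)/\E R)$ in a direction $v$ supported on $(y_0,\infty)$ equals
\[
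\E\left(v\left(\frac{2R_D}{\E(R_D^2)}-\frac1{\E R_D}\right)\right).
\]
The factor multiplying $v$ is nondecreasing, and its product with $R_D$ has mean $1$. So, it is positive on a half-line in $(y_0,\infty)$ of positive probability. Taking $v$ to be a small multiple of $y-R_D(y)$ on that half-line increases $\mu(R)/\E R$. Hence, at this state, $\Lambda_n(\Del)\ge n^{-1/2}/K$ for every $\Del$. \qed
\end{remark}

\begin{remark}
We did not use the lower bound in Proposition $4.2$ of the arXiv version of {\rm\cite{ALMY}}, because its explicit constant is too small in general. Let $\alp=0$, and let $Y$ be exponential with mean $1$. That proposition would give $\liminf\sqrt n(\psi_n/\psi_D-1)\ge-\rho$. For $x>0$, our Proposition {\rm\ref{prop:red}} gives $\psi_{D,n}=C_ne^{-\rho_nx}+\mO(\eps^2)$. Then Lemma {\rm\ref{lem:Gn}} and Theorem {\rm\ref{thm:limits}}$(c)$ give
\[
\limsup_{n\to\infty}\sqrt n\left(\frac{\psi_n}{\psi_D}-1\right)\le-\rho d^*+\rho^2d_Dx.
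\]
The treaty $R(y)=y\mathbf 1_{\{y>s\}}$ is admissible for small $s>0$, and $d(R)=1+s^3/(3s^2+6s+6)>1$. Thus, the two inequalities conflict for small $x$. The step at issue in {\rm\cite{ALMY}} is the reduction to full retention. The $\mO(n^{-1/2})$-optimality asserted there remains true, by our Proposition {\rm\ref{prop:id}}$(ii)$. \qed
\end{remark}

\end{document}
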